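\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{The Cost of Predicting Alignment Collapse:\\ When Fine-Tuning Can Be Forecast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benign fine-tuning can remove a model's safety behavior. Springer et al.\ attributed this to curvature that steers the weights into a sensitive subspace, and called for diagnostics that predict the collapse before training. We determine what such a prediction costs. Consider $N$ gradient steps of size $1/\beta$ on a loss whose curvature lies in $[-\rho,\beta]$. For convex losses, forecasting the final weights to relative accuracy $\eps$ takes $\Theta(\min\{N,\sqrt{N/\eps}\})$ gradient evaluations, with no logarithmic gap. In general, with $K=\min\{N,\beta/\rho\}$, the best accuracy attainable from $k\lesssim K$ evaluations is $\Theta(\min\{1,Ke^{\rho N/\beta}/k^2\})$. If evaluations can be made in parallel, order $\sqrt N+N\sqrt{\rho/\beta}$ rounds are necessary. Up to a logarithmic factor they are also sufficient, even for reproducing an entire minibatch run to high precision. Our algorithms use only gradients. Our lower bounds hold against randomized methods that see derivatives of every order, know the sensitive subspace, and need only distinguish zero alignment loss from complete collapse. In the worst case, therefore, the advantage that a diagnostic can have over training is governed by the negative curvature of the fine-tuning loss.
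\end{abstract}

\section{Introduction}

A safety-trained model can start answering harmful requests after ordinary instruction tuning~\cite{qi}. Two harmless datasets can have very different effects on the same model~\cite{he}. A model can pass black-box safety tests and fail them after a benign update~\cite{bakman}. The dependable way to learn what a dataset will do is to train on it and inspect the result. We ask whether there is a cheaper way:
\begin{center}
\emph{How much computation does it take to know, in advance, whether a fine-tuning run will break safety?}
\end{center}

\textbf{The Gap Between Onset and Outcome.}
Springer et al.~\cite{springer} give this question a geometric form. They associate with each alignment skill a low-dimensional sensitive subspace, spanned by the leading eigenvectors of its Fisher information. The fine-tuning gradient $g$ may be orthogonal to this subspace while the acceleration $\nabla g\,g$ is not. They propose estimating this \emph{curvature coupling} at the aligned model as a measure of risk.

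Their analysis concerns the first moments of training, whereas safety depends on where training ends. Solving the fine-tuning task with a faster optimizer does not close the gap. An overparameterized task has many equally good solutions, and only some of them may be safe. A diagnostic has to predict which one gradient descent will approach, so it has to compute the implicit bias of the run.

\textbf{Our Contributions.}
We determine the complexity of this prediction problem. The answer depends on three quantities.
\begin{enumerate}
\item \textbf{Length:} the run has duration $T$ and takes $N=\beta T$ steps, where $\beta$ bounds the curvature of the loss.
\item \textbf{Negative Curvature:} the Hessian is at least $-\rho I$. The loss behaves as if it were convex for $K=\min\{N,\beta/\rho\}$ steps at a time.
\item \textbf{Accuracy:} the forecast may err by a fraction $\eps$ of the distance that the weights move from the aligned model.
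\end{enumerate}

\begin{theorem}[Informal Version of Theorems~\ref{thm:seq} and~\ref{thm:seq-lb}]
With $k\lesssim K$ queries to the loss, the best achievable accuracy is
$\Theta(\min\{1,Ke^{\rho T}/k^2\})$.
For convex losses, the optimal number of queries is $\Theta(\min\{N,\sqrt{N/\eps}\})$.
\end{theorem}

\begin{theorem}[Informal Version of Theorems~\ref{thm:par} and~\ref{thm:par-lb}]
With parallel queries, the optimal number of rounds is $\sqrt N+N\sqrt{\rho/\beta}$, up to a factor $O(\log(N/\eps))$. This holds for all $0\le\rho\le\beta$, and the upper bound covers minibatch training.
\end{theorem}

Both lower bounds already hold for a yes-or-no question about a single known sensitive direction.

\textbf{Implications.}
Prediction can be much cheaper than training: for a convex loss, $k$ gradient evaluations see about $k^2$ steps ahead. Negative curvature limits this advantage. Once $\rho T\ge\log N$, no diagnostic saves more than a logarithmic factor in total queries, although parallel queries still save a factor of about $\sqrt{\beta/\rho}$ in rounds. Access to Hessians and higher derivatives improves none of these rates, and neither does the low rank of the sensitive subspace.

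\section{Related Work}

\paragraph{Predicting Safety Degradation.}
Gradient-based scores have been used to find the benign examples that damage safety~\cite{he,reddy}, and~\cite{springer} adds a second-order score. Bakman et al.~\cite{bakman} show that black-box evaluation cannot guarantee alignment after an update. Rosati et al.~\cite{rosati} study how far the optimization of a harmful objective can be slowed. Our forecaster knows the weights and can inspect the fine-tuning loss anywhere. The resource we count is the number of inspections.

\paragraph{Simulating Gradient Dynamics.}
For quadratic losses, polynomial approximation gives a square-root speed-up~\cite{sv}, and stabilized integrators build on the same idea~\cite{evvz}. For general convex losses, Rulla~\cite{rulla} and Nochetto, Savar\'e and Verdi~\cite{nsv} proved first-order error bounds for the implicit Euler scheme that do not depend on $\beta$. This is the closest precedent for our sequential algorithm. Combined with an accelerated solver, their estimates give the convex upper bound up to logarithms, and Lemma~\ref{lem:polygon} follows their argument. We remove the logarithms by showing that warm-started hybrid proximal steps, in the sense of Solodov and Svaiter~\cite{ss}, need only constant relative precision.

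Parallel Picard iteration, as used in~\cite{acv}, advances by time $O(1/\beta)$ per phase and so takes at least order $N$ rounds. Lubich~\cite{lubich} accelerated Picard--Lindel\"of iteration for linear equations. Our parallel algorithm treats a whole nonlinear run as one equation, the sum of a gradient and a known, nearly monotone operator. It then adapts accelerated methods for such sums~\cite{clo}.

\paragraph{Oracle Lower Bounds.}
We use several standard devices: maxima of hidden linear functions~\cite{ny,nem94}, local smoothing~\cite{gn,dg}, random orthonormal directions~\cite{ws}, and alternating convex and nonconvex links~\cite{cdhs}. Those works bound the cost of finding a minimizer or a stationary point. In our convex instances a minimizer is known in advance, and the difficulty lies in the path. To obtain the sharp dependence on $\eps$, we make gradient descent test membership in an error-correcting code. That codes of large dual distance are hard to test is a standard observation~\cite{bhr}. We know of no earlier matching bounds for the forecasting problem.

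\section{Model \& Preliminaries}\label{sec:model}

Norms are Euclidean. The letters $c,C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular they do not depend on the number $n$ of parameters.

\subsection{Fine-Tuning Runs}

Fix $\beta>0$ and $0\le\rho\le\beta$. Let $\cF(\beta,\rho)$ be the class of differentiable losses $L:\R^n\to\R$ such that $g=\nabla L$ is $\beta$-Lipschitz and $L+\frac\rho2\|\cdot\|^2$ is convex. Fine-tuning starts at the aligned model $\theta^*$ and lasts for time $T$, where $N=\beta T$ is a positive integer. The \emph{run} $\theta(t)$ is gradient descent,
\[
\theta_{j+1}=\theta_j-g(\theta_j)/\beta,\qquad \theta_0=\theta^*,
\]
interpolated linearly with $\theta(j/\beta)=\theta_j$. Where stated, we also allow the gradient flow $\dot\theta=-g(\theta)$ studied in~\cite{springer}. The \emph{radius} of a run is $\max_{t\le T}\|\theta(t)-\theta^*\|$. We write
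\[
K=\min\{N,\beta/\rho\},\qquad\text{so that}\qquad N/\sqrt K=\max\bigl\{\sqrt N,\;N\sqrt{\rho/\beta}\bigr\}.
\]

For any two points $x,x'$ there is a symmetric matrix $H$ with
\begin{equation}\label{eq:secant}
g(x)-g(x')=H(x-x'),\qquad -\rho I\preceq H\preceq\beta I.
\end{equation}
To see this, average the Hessian of a mollification of $L$ along the segment and pass to a subsequential limit. It follows that, for either dynamics, the distance between two runs grows by at most a factor $e^{\rho t}$ in time $t$.

\subsection{Forecasts and the Collapse Problem}

An algorithm is given $\theta^*,\beta,\rho,T$ and learns about $L$ through adaptive queries. A \emph{gradient query} at $\theta$ returns $g(\theta)$. A \emph{local query} returns the germ of $L$ at $\theta$, and hence its value and all derivatives that exist there. Queries may be placed anywhere in $\R^n$. A \emph{round} is a batch of simultaneous queries. Randomized algorithms must succeed with probability $2/3$ on every instance.

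\begin{definition}[Forecast]
An \textbf{$\eps$-forecast} of a run of radius $R$ is a point $\hat\theta$ with $\|\hat\theta-\theta(T)\|\le\eps R$.
\end{definition}

One forecast estimates every Lipschitz safety metric at once. Our lower bounds concern a much weaker task.

\begin{definition}[Collapse Problem]
In the \textbf{collapse problem with gap $\eps$}, the algorithm is also given a unit vector $e$ and a bound $R$ on the radius. It must distinguish
\begin{itemize}
\item \emph{safe} runs, where $\ip e{\theta(t)-\theta^*}=0$ for all $t\le T$, from
\item \emph{collapsing} runs, where $\ip e{\theta(T)-\theta^*}\ge\eps R$.
\end{itemize}
\end{definition}

For example, let the model refuse a harmful prompt with log-odds $5-10\ip e{\theta-\theta^*}/(\eps R)$. The Fisher information of this skill has rank one, and its sensitive subspace is the line through $e$. A safe run has zero alignment loss throughout. A collapsing run lowers the refusal probability from above $0.99$ to below $0.01$. Any $(\eps/3)$-forecast solves the collapse problem.

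\section{Why Static Geometry Is Too Optimistic}\label{sec:static}

Suppose first that the Hessian never changes. The following bound is classical, and we include it for comparison.

\begin{proposition}[Forecasting with a Fixed Hessian]\label{prop:quad}
If $L\in\cF(\beta,0)$ is quadratic and $\eps\le1$, then $O(\sqrt{N\log(2N/\eps)})$ gradient queries give an $\eps$-forecast.
\end{proposition}

Here Hessian--vector products at $\theta^*$ determine the run, and the error decays exponentially in the square of their number. One might expect general convex losses to behave similarly, since quadratics are already the hardest instances for smooth convex minimization. Theorem~\ref{thm:seq-lb} shows otherwise. When the Hessian can change along the path, the optimal error decays only as $N/k^2$. Different parts of the run can hide different information, and each part has to be uncovered separately.

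\section{Forecasting Fine-Tuning}\label{sec:upper}

\subsection{Using the Fewest Gradients}

An implicit step of length $h$ is a regularized minimization problem, which acceleration solves with about $\sqrt{\beta h}$ gradients. About $1/\eps$ steps of length $\eps T$ should therefore cost $\sqrt{N/\eps}$.

Given a starting point $x_0$, an offset $t_0>0$ and a ratio $\delta>0$, put $h_j=\delta t_0(1+\delta)^{j-1}$, $y_0=x_0$ and $g_0=g(x_0)$. Step $j$ has two parts.
\begin{enumerate}
\item Starting from $y_{j-1}-h_jg_{j-1}$, spend $O(\sqrt{1+\beta h_j})$ queries reducing the gradient of
\[
\Psi_j(z)=L(z)+\|z-y_{j-1}\|^2/(2h_j)
\]
with the method of Fact~\ref{fact:ogm}. Call the result $z_j$.
\item Set $g_j=g(z_j)$ and $y_j=y_{j-1}-h_jg_j$.
\end{enumerate}

\begin{theorem}\label{thm:seq}
For $L\in\cF(\beta,\rho)$ and $\eps\in(0,1]$, a deterministic algorithm computes an $\eps$-forecast of gradient descent with
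\[
O\bigl(\sqrt{Ke^{\rho T}/\eps}\bigr)
\]
gradient queries. The same holds for gradient flow with $O(e^{\rho T}\eps^{-1}\log(1+K))$ additional queries.
\end{theorem}

The proof shows that the errors of the inner solves add in squares. The squared errors of the warm starts are in turn paid for by the decrease of $\|g\|^2$ along the run. Each solve therefore needs to improve on its warm start by only a constant factor. Details are in Appendix~\ref{app:upper}.

\subsection{Using the Fewest Rounds}

Now let every step have its own loss, as in minibatch training with a given data order:
\begin{equation}\label{eq:sgd}
\theta_{j+1}=\theta_j-\nabla L_j(\theta_j)/\beta,\qquad L_j\in\cF(\beta,\rho),\quad 0\le j<N.
\end{equation}
Smaller step sizes can be absorbed into $L_j$. Translate so that $\theta^*=0$, and put $\tau=K^{-1/2}$ and $F_j=L_j/\beta+\frac{\tau^2}2\|\cdot\|^2$. The algorithm keeps two guesses $(x_j)$ and $(z_j)$ for the whole run, both initially zero. In each round it sets $z_0^+=0$ and, for $0\le j<N$,
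\begin{equation}\label{eq:par}
\begin{aligned}
y_j&=\frac{(1-\tau/2)x_j+\tau z_j}{1+\tau/2},\\
z_{j+1}^+&=(1+\tau^2)z_j^+-\nabla F_j(y_j)-2\tau(z_j^+-z_j),\\
x_j^+&=y_j+\tau(z_j^+-z_j).
\end{aligned}
\end{equation}
All $N$ gradients are evaluated simultaneously. The second line is then a linear recurrence with a scalar coefficient, which a parallel prefix sum solves in depth $O(\log N)$.

\begin{theorem}\label{thm:par}
For any run~\eqref{eq:sgd} of radius $R$ and any $\eps\in(0,1]$, a deterministic algorithm computes every iterate to within $\eps R$ in
\[
O\bigl(N/\sqrt K+\sqrt K\log(2K/\eps)\bigr)
\]
rounds of at most $N$ gradient queries each.
\end{theorem}

No stability of the run is assumed. The proof, also in Appendix~\ref{app:upper}, gives a potential on the space of paths that contracts by $1-\tau/2$ in every round.

\section{Limits of Prediction}\label{sec:lower}

\subsection{Total Queries}

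\begin{theorem}\label{thm:seq-lb}
There are absolute constants $c,\eps_0,K_0>0$ such that the following holds for $K\ge K_0$ and $0<\eps\le\eps_0$. In a dimension polynomial in $N$, every randomized algorithm that solves the collapse problem with gap $\eps$ on $\cF(\beta,\rho)$ needs at least
\[
c\min\bigl\{K,\sqrt{Ke^{\rho T}/\eps}\bigr\}
\]
local queries. This holds for gradient descent and for gradient flow.
\end{theorem}

In the hard instances, one coordinate acts as a clock and carries the run through $m$ stages. Each stage holds one bit behind $D\approx\sqrt{K/m}$ hidden directions, and a query uncovers at most one direction. Gradient descent passes through all the stages and writes each bit into the weights with amplitude about $m^{-3/2}$. A final convex term pushes the weights along $e$ by about $1/m$ if the bits form a codeword, and not at all if they are far from the code. Negative curvature then amplifies this push by $e^{\rho T}$. Telling the two cases apart requires $\Omega(m)$ bits, and hence $\Omega(mD)$ queries.

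Near $\theta^*$ all these instances equal the same quadratic, for which both $g$ and $\nabla g\,g$ are orthogonal to $e$. The curvature coupling of~\cite{springer} is thus zero for the safe and the collapsing runs alike. When $\rho=0$, the instances also share a known global minimizer with zero alignment loss.

\subsection{Rounds}

\begin{theorem}\label{thm:par-lb}
There are absolute constants $c,\eps_0,N_0>0$ such that the following holds for $N\ge N_0$, $0\le\rho\le\beta$ and $Q\ge2$. In dimension $\mathrm{poly}(N)\log Q$, every randomized algorithm that makes at most $Q$ local queries per round and solves the collapse problem with gap $\eps_0$ on $\cF(\beta,\rho)$ needs at least $cN/\sqrt K$ rounds. This holds for gradient descent and for gradient flow.
\end{theorem}

The proof places about $N/K$ convex stages in series, each with about $\sqrt K$ hidden directions. A stage stays invisible until the output direction of its predecessor is known, and negative curvature restores the signal between stages. Both lower bounds are proved in Appendix~\ref{app:lower}.

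\subsection{Combining the Bounds}

\begin{corollary}[Cost of Predicting Collapse]\label{cor:main}
For gradient descent on $\cF(\beta,\rho)$ in unrestricted dimension, with $N$ sufficiently large and $\eps$ sufficiently small:
\begin{enumerate}
\item The best forecast accuracy from $k$ queries, $1\le k\le cK$, is $\Theta(\min\{1,Ke^{\rho T}/k^2\})$.
\item If $\rho=0$, forecasting and the collapse problem both take $\Theta(\min\{N,\sqrt{N/\eps}\})$ queries.
\item If $\rho T\ge\log N$, both take $\Omega(N/\log N)$ queries.
\item With $N$ queries per round, both take between $\Omega(N/\sqrt K)$ and $O((N/\sqrt K)\log(N/\eps))$ rounds.
\end{enumerate}
\end{corollary}

For (1), solve the bounds of Theorems~\ref{thm:seq} and~\ref{thm:seq-lb} for $\eps$, and note that $\theta^*$ is a $1$-forecast. For (2), note also that $N$ queries reproduce the run exactly. For (3), apply Theorem~\ref{thm:seq-lb} to the subclass with $\rho=(\log N)/T$. Part (4) follows from Theorems~\ref{thm:par} and~\ref{thm:par-lb}, since $K\le N$.

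\section{Discussion \& Implications}

The predictive diagnostics proposed in~\cite{springer} can be extended from the onset of training to its outcome, at a cost that is now known. A reliable diagnostic has to examine the loss away from the aligned model, and it gains nothing in the worst case from derivatives beyond the first. Its advantage over training is controlled by $\beta/\rho$. For cross-entropy, the Hessian is a positive semidefinite Fisher term plus the curvature of the logits weighted by the prediction errors. Only the second term contributes to $\rho$. Forecasting is therefore cheapest when the model is nearly linear in its trained weights or nearly fits its data.

These are worst-case results under global curvature bounds, and we have not optimized constants or run experiments. The hard losses are constructed for the proof, so a diagnostic that exploits the structure of a particular network could do better. We do not treat adaptive optimizers. For $\rho T>1$, we have not determined the optimal accuracy for budgets between $K$ and $N$, nor the query cost for runs that amplify perturbations by much less than $e^{\rho T}$.

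\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:static}}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
If the Hessian is $H$, then $\theta(T)-\theta^*=-p(I-H/\beta)g(\theta^*)/\beta$, where $p(x)=\sum_{j<N}x^j\ge1$ on $[0,1]$. Each $x^j$ with $j<N$ is within $\eps/N$ on $[-1,1]$ of a polynomial of degree $\lceil\sqrt{2N\log(2N/\eps)}\rceil$~\cite{sv}. The sum of these polynomials approximates $p$ on $[0,1]$ to relative error $\eps$. Each multiplication by $H$ costs one gradient query.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}

We use the following result, obtained by running Nesterov's method and then the method of Kim and Fessler.

\begin{fact}[\cite{kf,nggd}]\label{fact:ogm}
Let $\Psi$ be convex with $S$-Lipschitz gradient and a minimizer $z^*$. Given $S$, $k\ge1$ and a starting point $z^0$, a deterministic method makes $O(k)$ gradient queries and returns $z$ with $\|\nabla\Psi(z)\|\le S\|z^0-z^*\|/k^2$.
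\end{fact}

In the next two statements $\rho T\le1$, and $x(t)$ is the gradient flow from $x_0$.

\begin{lemma}\label{lem:polygon}
Let $a_0=x_0$ and $a_j=a_{j-1}-h_jg(c_j)$, where $c_j\in\{a_{j-1},a_j\}$ and $\sum_jh_j=T$. Let $a(t)$ interpolate these points linearly, spending time $h_j$ on step $j$. Put
\[
e_j=\ip{g(a_j)-g(a_{j-1})}{a_j-a_{j-1}}+2\rho\|a_j-a_{j-1}\|^2\ge0.
\]
Then $\max_{t\le T}\|a(t)-x(t)\|^2\le C\sum_jh_je_j$.
\end{lemma}

\begin{proof}
During step $j$, write $a=a(t)$, $x=x(t)$ and $c=c_j$. Apply the inequality $\ip{g(v)}{v'-v}\le L(v')-L(v)+\frac\rho2\|v'-v\|^2$ to the pairs $(v,v')=(x,a)$ and $(c,x)$. This gives
\begin{align*}
\tfrac{d}{dt}\tfrac12\|a-x\|^2&=\ip{g(x)}{a-x}+\ip{g(c)}{x-c}-\ip{g(c)}{a-c}\\
&\le L(a)-L(c)-\ip{g(c)}{a-c}+\rho\|a-c\|^2+\tfrac32\rho\|a-x\|^2.
\end{align*}
Let $\tilde L=L+\frac\rho2\|\cdot\|^2$. Its Bregman divergence from $c$ increases along the segment. At the other endpoint it is at most $\ip{\nabla\tilde L(a_j)-\nabla\tilde L(a_{j-1})}{a_j-a_{j-1}}$. The right side above is therefore at most $e_j+\frac32\rho\|a-x\|^2$, and Gr\"onwall's inequality finishes the proof.
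\end{proof}

\begin{proposition}\label{prop:short}
Let $t_0\le T$, and let $\delta$ be at most a small absolute constant, with $(1+\delta)^J=1+T/t_0$ for an integer $J$. Suppose that $t_0\|g(x_0)\|\le M$ and $\|x(t)-x_0\|\le M$ for $t\le T$. Then the sequential scheme of Section~\ref{sec:upper} achieves $\|y_J-x(T)\|\le C\delta M$ with $O(J+\sqrt{\beta T/\delta})$ queries.
\end{proposition}

\begin{proof}
Put $s_j=t_0(1+\delta)^j$. Then $h_j=s_j-s_{j-1}=\delta s_{j-1}$, $\sum_jh_j=T$ and $\rho h_j\le2\delta\le1/8$.

\emph{Step 1: exact implicit steps.}
Let $\bar y_0=x_0$, let $\bar y_j$ minimize $L+\|\cdot-\bar y_{j-1}\|^2/(2h_j)$, and let $\bar g_j=g(\bar y_j)$. Then $\bar y_j=\bar y_{j-1}-h_j\bar g_j$. For this sequence the quantities of Lemma~\ref{lem:polygon} satisfy
\[
h_je_j+\tfrac12h_j^2\|\bar g_j-\bar g_{j-1}\|^2
=\tfrac12h_j^2\bigl(\|\bar g_{j-1}\|^2-\|\bar g_j\|^2\bigr)+2\rho h_j^3\|\bar g_j\|^2 .
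\]
Sum by parts, using $h_1\|\bar g_0\|\le\delta M$ and $h_{j+1}^2-h_j^2\le3\delta h_j^2$:
\begin{equation}\label{eq:budget}
\sum_jh_je_j+\tfrac12\sum_jh_j^2\|\bar g_j-\bar g_{j-1}\|^2\le\delta^2M^2+6\delta^2\sum_js_{j-1}h_j\|\bar g_j\|^2 .
\end{equation}

Let $d=\max_j\|\bar y_j-x(s_j-t_0)\|$ and $M'=M+d$, so that $\|\bar y_j-x_0\|\le M'$. Put $E_j=L(\bar y_j)-L(\bar y_J)$. Minimality of $\bar y_j$ gives $h_j\|\bar g_j\|^2\le2(E_{j-1}-E_j)$. The last sum in~\eqref{eq:budget} is thus at most $2t_0E_0+2\sum_{j\ge1}h_jE_j$. Moreover,
\[
E_j\le\ip{\bar g_j}{\bar y_j-\bar y_J}+2\rho M'^2,
\qquad
2h_j\ip{\bar g_j}{\bar y_j-\bar y_J}\le\|\bar y_{j-1}-\bar y_J\|^2-\|\bar y_j-\bar y_J\|^2 .
\]
Hence $t_0E_0\le3M'^2$ and $\sum_jh_jE_j\le3M'^2$, and the right side of~\eqref{eq:budget} is at most $C\delta^2M'^2$. Lemma~\ref{lem:polygon} now gives $d\le C\delta(M+d)$. For small $\delta$ we conclude that
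\begin{equation}\label{eq:exact}
d\le C\delta M,\qquad\sum_jh_j^2\|\bar g_j-\bar g_{j-1}\|^2\le C\delta^2M^2 .
\end{equation}

\emph{Step 2: residuals add in squares.}
Define
\[
r_j=z_j-y_j=h_j\nabla\Psi_j(z_j),\qquad u_j=y_j-\bar y_j,\qquad b_j=h_j(g_j-\bar g_j)=u_{j-1}-u_j,
\]
with $u_0=b_0=0$. Since $z_j-\bar y_j=u_j+r_j$, equation~\eqref{eq:secant} gives $\ip{b_j}{u_j+r_j}\ge-\rho h_j\|u_j+r_j\|^2$. Insert this into $\|u_{j-1}\|^2=\|u_j\|^2+\|b_j\|^2+2\ip{b_j}{u_j}$, and use $2\|b_j\|\|r_j\|\le\frac12\|b_j\|^2+2\|r_j\|^2$. The result is
\[
(1-4\rho h_j)\|u_j\|^2+\tfrac12\|b_j\|^2\le\|u_{j-1}\|^2+3\|r_j\|^2 .
\]
Multiply by $\prod_{i<j}(1-4\rho h_i)$ and sum. All these products lie in $[e^{-8},1]$, so for an absolute constant $C_1$,
\begin{equation}\label{eq:squares}
\|u_J\|^2+\sum_j\|b_j\|^2\le C_1\sum_j\|r_j\|^2 .
\end{equation}

\emph{Step 3: constant precision suffices.}
The function $\Psi_j$ is $1/(2h_j)$-strongly convex and its gradient is $(\beta+1/h_j)$-Lipschitz. Its minimizer $z_j^*$ therefore satisfies $\|z_j-z_j^*\|\le2\|r_j\|$. Fix a constant $\sigma\le1/6$. By Fact~\ref{fact:ogm}, $O(\sqrt{(1+\beta h_j)/\sigma})$ queries ensure
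\[
\|r_j\|\le\sigma\|y_{j-1}-h_jg_{j-1}-z_j^*\|\le\sigma\bigl(h_j\|g_j-g_{j-1}\|+3\|r_j\|\bigr).
\]
Consequently
\[
\|r_j\|\le2\sigma\bigl(h_j\|\bar g_j-\bar g_{j-1}\|+\|b_j\|+2\|b_{j-1}\|\bigr).
\]
Square, sum, and apply~\eqref{eq:exact} and~\eqref{eq:squares}:
\[
\sum_j\|r_j\|^2\le C\delta^2M^2+60\sigma^2C_1\sum_j\|r_j\|^2 .
\]
Choose $\sigma$ with $60\sigma^2C_1\le1/2$. Then $\|u_J\|\le C\delta M$, which together with~\eqref{eq:exact} proves the error bound. The cost is $O(J+\sum_j\sqrt{\beta h_j})$, and this geometric sum is $O(\sqrt{\beta T/\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Let $R$ be the radius of the run. Suppose first that $\rho T\le1$, so $K=N$. In Proposition~\ref{prop:short} we have $1+T/t_0\ge2$. We may therefore choose $\delta$ comparable to any small multiple of $\eps$, with $J=O(\eps^{-1}\log(1+T/t_0))$.

\emph{Gradient flow.}
Take $x_0=\theta^*$ and $t_0=1/\beta$. Along the run $\|g-g(\theta^*)\|\le\beta R$, so $R\ge t_0\|g(\theta^*)\|-R$. Proposition~\ref{prop:short} applies with $M=2R$. It gives an $\eps$-forecast at cost $O(\sqrt{N/\eps}+\eps^{-1}\log(1+N))$.

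\emph{Gradient descent.}
Put $\eta=1/\beta$ and $k=\lceil C_0/\eps\rceil$ for a large constant $C_0$. If $N<2k$, perform the whole run, at cost $N=O(\sqrt{N/\eps})$. Otherwise perform its first $k$ steps.

Write $G_i=g(\theta_i)$. By~\eqref{eq:secant}, $G_{i+1}=(I-\eta H)G_i$ for a matrix $H$ depending on $i$. Gradient norms thus grow by at most a factor $e$ over the run. Since $L(\theta_{i+1})\le L(\theta_i)-\frac\eta2\|G_i\|^2$, for $0\le i<k$ we have
\[
\frac{(k-i-1)\eta\|G_k\|^2}{2e^2}\le L(\theta_{i+1})-L(\theta_k)
\le\frac{\|\theta_i-\theta_k\|^2-\|\theta_{i+1}-\theta_k\|^2}{2\eta}+2\rho R^2 .
\]
Summing over $i$ yields $k\eta\|G_k\|\le CR$.

Every $\lambda\in[-\eta\rho,1]$ satisfies $\lambda\le1-(1-\lambda)^2+2\eta\rho$. Applied to the eigenvalues of $\eta H$, this gives
\[
\ip{G_i-G_{i+1}}{G_i}\le\|G_i\|^2-\|G_{i+1}\|^2+2\eta\rho\|G_i\|^2 .
\]
For the remaining steps of the run, the sum in Lemma~\ref{lem:polygon} is therefore at most $C\eta^2\|G_k\|^2$. So these steps stay within $CR/k\le\eps R/2$ of the gradient flow from $\theta_k$.

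Apply Proposition~\ref{prop:short} to that flow, with $t_0=k\eta$, duration $T-t_0\ge t_0$ and $M=CR$. We obtain an $\eps$-forecast at total cost
\[
O\bigl(k+\eps^{-1}\log(N/k)+\sqrt{N/\eps}\bigr)=O(\sqrt{N/\eps}).
\]

\emph{Long runs.}
Now let $\rho T>1$. Split the run at the times $T_i=\min\{i\lfloor K\rfloor/\beta,T\}$. Each window has length at most $1/\rho$, and $\rho T_i\ge(i-1)/2$. On window $i$, apply the result above from the previous forecast, with accuracy
\[
\eps_i=c\,\eps\,e^{-\rho T+\rho T_i/2}.
\]
If the previous error is at most $R$, the restarted run has radius at most $2R+(1+e)R\le6R$. By induction, the error after any window is at most
\[
6R\sum_ie^{\rho(T-T_i)}\eps_i=6c\,\eps R\sum_ie^{-\rho T_i/2}\le\eps R
\]
for small $c$. The costs $O(\sqrt{K/\eps_i})$, and the additional costs $O(\eps_i^{-1}\log(1+K))$ for the flow, are dominated by geometric series with the stated sums.
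\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
If $K<400$, perform the run in $N\le20N/\sqrt K$ rounds. Otherwise $\tau\le1/20$. Since $\rho/\beta\le\tau^2$, each $F_j$ is convex with $\frac98$-Lipschitz gradient.

Let $\mu^{-1}=(1+\tau^2)(1+3\tau^2)$. We denote paths by capital letters and give them the weighted inner product $\ip XY=\sum_{j<N}\mu^j\ip{x_j}{y_j}$, with the corresponding norm. In this inner product, $F(X)=\sum_{j<N}\mu^jF_j(x_j)$ is convex, and its gradient $(\nabla F_j(x_j))_j$ is $\frac98$-Lipschitz.

For $E=(e_0,\dots,e_N)$ with $e_0=0$, put $(AE)_j=e_{j+1}-(1+\tau^2)e_j$ for $j<N$. Expanding $\|e_{j+1}\|^2$ and summing with weights gives
\[
\mu^{-1}\|E\|^2\le(1+\tau^2)^2\|E\|^2+2(1+\tau^2)\ip{AE}E+\|AE\|^2,
\]
and hence
\begin{equation}\label{eq:mono}
\ip{AE}E\ge\tau^2\|E\|^2-\tfrac12\|AE\|^2 .
\end{equation}

The true run $\Theta$ satisfies $A\Theta+\nabla F(\Theta)=0$. Define
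\[
\cD(X)=F(X)-F(\Theta)-\ip{\nabla F(\Theta)}{X-\Theta}.
\]
For one round of~\eqref{eq:par}, put $U=\nabla\cD(Y)$, $E=Z-\Theta$, $E^+=Z^+-\Theta$ and $\Delta=Z^+-Z$. Then $AE^+=-U-2\tau\Delta$. Using~\eqref{eq:mono} and $\frac12\|U+2\tau\Delta\|^2\le\frac23\|U\|^2+8\tau^2\|\Delta\|^2$, we get
\begin{equation}\label{eq:p1}
\ip U{E^+}\le-\tau^2\|E^+\|^2+\tfrac23\|U\|^2+8\tau^2\|\Delta\|^2-\tau\bigl(\|E^+\|^2-\|E\|^2+\|\Delta\|^2\bigr).
\end{equation}

The two Bregman divergences of $F$ between $Y$ and $\Theta$ sum to $\ip U{Y-\Theta}$. By convexity and smoothness, each is at least $\frac49\|U\|^2$. Thus $\ip U{Y-\Theta}\ge\frac12\cD(Y)+\frac23\|U\|^2$. Let $q=1-\tau/2$. Since $\tau(Z-Y)=q(Y-X)$, convexity of $\cD$ gives
\begin{equation}\label{eq:p2}
\tau\ip UE=\tau\ip U{Y-\Theta}+q\ip U{Y-X}\ge\cD(Y)-q\cD(X)+\tfrac23\tau\|U\|^2 .
\end{equation}
By smoothness,
\[
\cD(X^+)\le\cD(Y)+\tau\ip U{E^+-E}+\tfrac9{16}\tau^2\|\Delta\|^2 .
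\]
Substitute~\eqref{eq:p1} and~\eqref{eq:p2}. The terms in $\|U\|^2$ cancel, and $\|\Delta\|^2$ has coefficient $\tau^2(8\tau-\frac7{16})\le0$. What remains is
\[
\cD(X^+)+\tau^2(1+\tau)\|E^+\|^2\le q\cD(X)+\tau^2\|E\|^2\le q\bigl(\cD(X)+\tau^2(1+\tau)\|E\|^2\bigr).
\]

This potential is initially at most $\|\Theta\|^2\le KR^2$. Since $\mu^{-N}\le e^{4N/K}$, after $k$ rounds
\[
\|z_j-\theta_j\|^2\le K^2R^2\exp\bigl(4N/K-k/(2\sqrt K)\bigr)\qquad(j<N).
\]
The stated number of rounds makes this at most $(\eps R/2)^2$. One ordinary step from $z_{N-1}$ then gives $\theta_N$ to within $\eps R$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsubsection*{Common tools}

\paragraph{Smoothing.}
Let $f$ be a maximum of finitely many convex functions, called \emph{pieces}. Its Moreau envelope
\[
f_\kappa(\theta)=\min_p\bigl\{f(p)+\tfrac\kappa2\|p-\theta\|^2\bigr\}
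\]
is convex and has a $\kappa$-Lipschitz gradient. The minimizer $p$, the \emph{proximal point}, is continuous in $\theta$, and $\nabla f_\kappa(\theta)=\kappa(\theta-p)\in\partial f(p)$. A piece is \emph{active} if it attains the maximum at $p$. The gradient is a convex combination of subgradients of active pieces, and we call the coefficients \emph{weights}.

\begin{lemma}\label{lem:screen}
Let $f^\flat$ be obtained from $f$ by omitting some pieces, and let $p$ be the proximal point of $f^\flat$ at $\theta$. If every omitted piece is strictly below $f^\flat$ at $p$, then $f_\kappa=f^\flat_\kappa$ near $\theta$.
\end{lemma}

\begin{proof}
For $\theta'$ near $\theta$, continuity gives $f=f^\flat$ at the proximal point of $f^\flat$ at $\theta'$. Hence $f_\kappa(\theta')\le f^\flat_\kappa(\theta')$. The reverse inequality holds because $f\ge f^\flat$.
\end{proof}

\paragraph{Simulated oracles.}
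Our instances contain $h$ hidden unit vectors, placed in coordinate blocks of dimension $n'$. The vectors of each block form a uniformly random orthonormal family, independently across blocks. A \emph{simulated oracle} discloses hidden data by a rule that depends only on the queries, and computes its answers from disclosed data alone. A vector is \emph{fresh} in a round if it was undisclosed when the round began.

Given the past of the simulation, a fresh vector is uniform on the unit sphere orthogonal to the disclosed vectors of its block. Let $y$ be the component of a query in that block. The spherical cap bound gives $\Pr(|\ip vy|>\chi\|y\|)\le2e^{-(n'-h)\chi^2/2}$. If there are $k$ queries in total and $n'\ge h+2\chi^{-2}\log(200hk)$, then with probability at least $0.99$,
\begin{equation}\label{eq:fresh}
|\ip vy|\le\chi\|y\|\quad\text{for every query and every vector $v$ fresh in its round.}
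\end{equation}
In each construction we show that~\eqref{eq:fresh} makes all simulated answers correct. The real and simulated executions then coincide with probability at least $0.99$.

\paragraph{Amplification and scaling.}
Define
\[
\varphi(w)=\operatorname{sign}(w)\min\{|w|,(2-|w|)_+\},\qquad\Phi(w)=\int_0^w\varphi .
\]
The function $z\mapsto\Phi(\|z\|)$ has a $1$-Lipschitz gradient in every dimension. Replacing $L(\theta)$ by $\lambda\ell^2L(\theta/\ell)$ multiplies lengths by $\ell$ and curvatures by $\lambda$, and divides times by $\lambda$. It preserves $N$, $K$ and $\rho T$, so we may choose convenient units.

We treat both dynamics at once. Write $\dot\theta(t)=-g(\theta(\underline t))$, where $\underline t=t$ for the flow, and $\underline t$ is the start of the current step for gradient descent.

\subsubsection*{The first construction}

By the Gilbert--Varshamov bound applied to the dual code~\cite{ms}, there is $c_0>0$ with the following property. For all large $m$, some code $\cC\subset\{0,1\}^m$ has $|\cC|\le2^{m/100}$, and a uniformly random codeword is uniform on every set of at most $c_0m$ coordinates. Call $b\in\{0,1\}^m$ \emph{far} if it differs from every codeword in at least $0.4m$ places. By Hoeffding's inequality, a uniform $b$ is far with probability at least $1-2^{m/100}e^{-m/50}$. Fix $m_0\ge100$ so that, for all $m\ge m_0$, the code exists and this probability is at least $0.99$.

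Take integers $m\ge m_0$ and $D\ge1$, and a real $\kappa\ge10^6D^2m$. Set
\[
r=\frac1{10m},\quad\alpha=10\sqrt r,\quad\Gamma=\alpha\sqrt D,\quad a=\frac{r^2}\alpha,\quad u=a\sqrt m=\frac r{\sqrt{1000}},\quad\omega=\frac{r^2}{1000D},
\]
and let $H_i=r^2(2-\frac i{D+1})$ for $0\le i\le D+1$. Then
\begin{equation}\label{eq:const}
\alpha\le1,\qquad\Gamma^2/\kappa\le\omega,\qquad1/\kappa\le u/3000,\qquad H_i-H_{i+1}\ge500\omega .
\end{equation}

The parameters are $\theta=(s,w,z,y)\in\R\times\R\times\R^m\times\R^{n'}$. The aligned model is $\theta^*=0$, and $e$ is the direction of $w$. The hidden data are a string $b\in\{0,1\}^m$ and orthonormal vectors $v_{ji}\in\R^{n'}$ for $j\le m$ and $i\le D$. Put $s_j=1+j/m$ and
\begin{align*}
q(s)&=\tfrac12(s-5)^2,&
\nu(z)&=\max\bigl\{0,\max_j(-\alpha z_j-\omega)\bigr\},\\
\ell_x(s)&=q(s)-\tfrac12(s-x)^2,&
\psi_c(z)&=\frac1{\sqrt m}\sum_j(2c_j-1)\Bigl(z_j-\frac a2\Bigr)-\frac u4 .
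\end{align*}
Here $\ell_x$ is affine, being the tangent to $q$ at $x$, and $\|\nabla\psi_c\|=1$. Let $f$ be the maximum of the following convex pieces:
\begin{align*}
&\text{the base}&B&=q(s)+\nu(z)+(\|y\|-1)_+,\\
&\text{the guards}&G_{ji}&=\ell_{s_j}(s)+\nu(z)+H_i-\Gamma\ip{v_{ji}}y&&(j\le m,\ i\le D),\\
&\text{the payloads}&Y_j&=\ell_{s_j}(s)+H_{D+1}-\alpha z_j&&(b_j=1),\\
&\text{the read-outs}&O_c&=\ell_3(s)+\psi_c(z)-w&&(c\in\cC).
\end{align*}
\emph{Stage $j$} consists of the guards $G_{ji}$ and, if present, the payload $Y_j$. For $\rho'\in[0,1]$, the loss is
\[
L=f_\kappa-\rho'\Phi(w)\in\cF(\kappa+\rho',\rho').
\]
Near the origin only the base is active, so $L$ is a fixed quadratic in $s$ plus a fixed quadratic in $w$. Also $f\ge0=f(5,0,0,0)$. This verifies the remarks after Theorem~\ref{thm:seq-lb}.

\begin{lemma}[What the run computes]\label{lem:dyn}
Under gradient flow, or gradient descent with step size at most $1/\kappa$, the coordinate $w$ is nondecreasing and $\|\theta(t)\|\le20$ for all $t$. If $b$ is far, then $w\equiv0$. If $b\in\cC$, then $w(8)\ge10^{-4}/m$.
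\end{lemma}

\begin{proof}
Let $p=(p_s,p_w,p_z,p_y)$ be the proximal point at $\theta(\underline t)$. In every coordinate except $w$,
\begin{equation}\label{eq:ahead}
p=\theta(t)+\mu\dot\theta(t),\qquad\text{where }\mu=1/\kappa-(t-\underline t)\in[0,1/\kappa].
\end{equation}
In particular $\|p_z-z\|\le1/\kappa$. Let $\lambda_O$ be the total weight of the read-outs. Then $\dot w=\lambda_O+\rho'\varphi(w(\underline t))$. So $w\ge0$, $\lambda_O\le\dot w\le2$, $p_w\ge0$ and $|p_w-w|\le2/\kappa$. We argue while $s\le5$, and Step 5 shows that this always holds.

\emph{Step 1: the clock.}
If the base has weight $\lambda$, then $\dot s=\lambda(5-p_s)+(1-\lambda)(5-x)$ for some $x\in[1,3]$. By~\eqref{eq:ahead},
\[
\dot s=\frac{\lambda(5-s)+(1-\lambda)(5-x)}{1+\lambda\mu}.
\]
Hence $0\le\dot s\le5$ and $|p_s-s|\le5/\kappa$. While $s\le4$ we have $\dot s\ge1/2$, so $s$ reaches $4$ by time $8$.

\emph{Step 2: the guards.}
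While $\|p_y\|<1$, the vector $y$ stays in the span of the $v_{ji}$. Each $y_{ji}=\ip{v_{ji}}y$ increases at rate $\Gamma$ times the weight of $G_{ji}$. An active guard is at least $B$ at $p$, which forces $y_{ji}\le\ip{v_{ji}}{p_y}\le2r^2/\Gamma$. Thus
\[
0\le y_{ji}\le2r^2/\Gamma,\qquad\|y\|\le2u .
\]
Since $\|p_y-y\|\le\max\{1,\Gamma\}/\kappa<1/2$, continuity shows that $\|p_y\|<1$ at all times. Now $\ip{v_{ji}}{p_y}\ge0$, and $-\alpha z_j\le\nu(z)+\omega$ identically. So at $p$, every piece of stage $j$ is at most $B+2r^2-\frac12(p_s-s_j)^2$. Stage $j$ can therefore be active only when $|p_s-s_j|\le2r$, and these intervals are disjoint.

\emph{Step 3: the bits are written.}
Until a read-out becomes active, every coordinate of $z$ is nondecreasing. Thus $p_z\ge z\ge0$, and $\nu$ vanishes near $p_z$. So $z_j$ increases at rate $\alpha$ times the weight of $Y_j$. If $Y_j$ is active then $z_j\le(p_z)_j\le a$, which gives $z\in[0,a]^m$. For such $z$ we have $\psi_c(p_z)\le u$. By continuity, no read-out is active while $s\le5/2$.

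Let $z^\circ$ be the value of $z$ when $s=5/2$. If $b_j=0$, then $z_j^\circ=0$. We claim that $z_j^\circ\ge0.9a$ if $b_j=1$. Suppose not. Whenever $|s-s_j|\le r/10$, we then have $|p_s-s_j|\le r/5$, and at $p$
\[
Y_j-B\ge r^2-r^2/50-0.9r^2-\alpha^2/\kappa>0 .
\]
So stage $j$ has total weight one for a time of at least $r/25$. During this time $z_j/\alpha+\sum_iy_{ji}/\Gamma$ increases at unit rate. But this quantity lies between $0$ and $3r^2/\alpha^2=0.03r$, a contradiction.

A coordinate where $b$ and $c$ agree thus contributes between $0.4a$ and $0.5a$ to the sum in $\psi_c(z^\circ)$. Every other coordinate contributes at most $-0.4a$. Therefore
\begin{equation}\label{eq:code}
b\in\cC\ \Longrightarrow\ \psi_b(z^\circ)\ge0.15u,
\qquad
b\text{ far}\ \Longrightarrow\ \max_c\psi_c(z^\circ)\le-0.11u .
\end{equation}

\emph{Step 4: the read-out.}
Once $s\ge5/2$, no stage is active. Each $\dot z_j$ is then the sum of two terms. The read-outs contribute at most $\lambda_O/\sqrt m$ in absolute value. The contribution of $\nu$ is nonnegative and vanishes unless $(p_z)_j<0$. If it is nonzero and $\dot z_j\ge0$, then $z_j\le(p_z)_j<0\le z_j^\circ$, so $z_j$ moves toward $z_j^\circ$. In every other case $|\dot z_j|\le\lambda_O/\sqrt m$. Hence
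\begin{equation}\label{eq:zmove}
\sqrt m\,|z_j(t)-z_j^\circ|\le\int_0^t\lambda_O\le w(t).
\end{equation}

If $b$ is far, then~\eqref{eq:code}, \eqref{eq:zmove} and continuity show that no read-out ever becomes active. In that case $w\equiv0$.

Now let $b\in\cC$, and suppose that $w(8)<u/20$. For $t\le8$ with $s\ge5/2$,
\[
\psi_b(p_z)-p_w-\nu(p_z)\ge0.15u-\Bigl(2+\frac\alpha{\sqrt m}\Bigr)\frac u{20}-\frac4\kappa\ge0.04u .
\]
When $|s-3|\le\sqrt u/10$, we have $\frac12(p_s-3)^2\le0.02u$. Then $O_b>B$ at $p$, so $\lambda_O=1$. This lasts for a time of at least $\sqrt u/25>u/20$, a contradiction. Thus $w(8)\ge u/20\ge10^{-4}/m$.

\emph{Step 5: the radius.}
By~\eqref{eq:zmove}, $\psi_c(p_z)-p_w\le u/4+3/\kappa\le u$ for every $c$. So only the base is active once $s\ge4$. From then on $\dot s=(5-s)/(1+\mu)$, which keeps $s\le5$. Also $w$ then moves only through $\varphi$, which cannot carry it past $2$. Altogether $s\le5$, $w\le16$, $\|z\|\le9$ and $\|y\|\le1$, which gives $\|\theta\|\le20$.
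\end{proof}

The \emph{items} of stage $j$ are $v_{j1},\dots,v_{jD},b_j$, in this order. For a query $\theta$, let $j(\theta)$ be the index of the $s_j$ nearest to $s$, with ties broken by a fixed rule. The simulated oracle discloses the next item of stage $j(\theta)$, if one remains. In the parallel version, it discloses the next item of every stage once per round. It then answers with the germ of $f_\kappa^\flat-\rho'\Phi(w)$, where $f^\flat$ omits the guards and payloads whose items are still undisclosed.

\begin{lemma}[What a query reveals]\label{lem:hide}
If~\eqref{eq:fresh} holds with $\chi=\omega/\Gamma$, then every simulated answer is correct, in both versions.
\end{lemma}

\begin{proof}
Let $p$ be the proximal point of $f^\flat$ at the query. Its optimality condition gives
\[
p_y=t\Bigl(y+\frac\Gamma\kappa\sum\lambda_{ji}v_{ji}\Bigr)\quad\text{for some }t\in(0,1],
\]
where the $\lambda_{ji}$ are the weights of the disclosed guards. Also $\|y\|\le\|p_y\|+1$. By~\eqref{eq:fresh} and~\eqref{eq:const}, every fresh vector satisfies $\Gamma|\ip v{p_y}|\le\omega(\|p_y\|+2)$. An omitted piece belonging to item $i\le D+1$ of stage $j$ is therefore at most
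\[
\ell_{s_j}(p_s)+\nu(p_z)+H_i+\omega(\|p_y\|+2)
\]
at $p$. This is strictly below $B(p)$ unless $\|p_y\|\le2$ and $|p_s-s_j|\le2r$.

In the remaining case $|s-p_s|\le5/\kappa$, so $j=j(\theta)$. The oracle has then just disclosed a fresh vector $v_{ji'}$ with $i'<i$. Its guard exceeds the omitted piece at $p$ by at least $H_{i'}-H_i-8\omega>0$. Lemma~\ref{lem:screen} applies.
\end{proof}

\begin{lemma}\label{lem:first}
Distinguishing $b\in\cC$ from far $b$ with probability $2/3$ requires more than $c_0mD$ local queries, and more than $D$ rounds. For algorithms making $k$ queries in total, dimension $O((mD)^3\log(mDk))$ suffices.
\end{lemma}

\begin{proof}
With at most $c_0mD$ queries, the simulated oracle discloses at most $c_0m$ bits. With at most $D$ rounds, its parallel version discloses none. Fix the hidden vectors and the algorithm's random choices. The simulated execution is then a decision tree of depth at most $c_0m$ in the bits. Its output has the same law whether $b$ is uniform on $\cC$ or on $\{0,1\}^m$.

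By Lemma~\ref{lem:hide}, the real probabilities of answering ``codeword'' under these two laws differ by at most $0.02$. A correct algorithm would make them differ by at least $2/3-(1/3+0.01)$. The dimension bound follows from $h=mD$ and $\chi^{-2}=10^{11}(mD)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq-lb}]
Choose units in which $R=20$ and $\beta=K/9$. Then $T\ge9$ and $\rho\le1/9$. Use the construction with $\kappa=K/10$, $\rho'=\rho$ and
\[
m=\bigl\lfloor\min\{c_1e^{\rho T}/\eps,\;K/10^7\}\bigr\rfloor,\qqu"D=\bigl\lfloor\sqrt{K/(10^7m)}\bigr\rfloor,
\]
where $c_1$ is a small constant. For suitable $\eps_0$ and $K_0$ we have $m\ge m_0$, $D\ge1$ and $\kappa+\rho\le\beta$. So $L\in\cF(\beta,\rho)$, and the step size $1/\beta$ is at most $1/\kappa$. By Lemma~\ref{lem:dyn}, far strings give safe runs.

Let $b\in\cC$. We claim that
\begin{equation}\label{eq:amp}
w(T)\ge c\min\{1,e^{\rho T}/m\},
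\end{equation}
with $c$ independent of $c_1$. For $\rho T\le1$ this follows from Lemma~\ref{lem:dyn}. For $\rho T>1$ we have $\rho/\beta=1/K$, and at least $N-K$ whole steps remain after time $8$. Under either dynamics, each of them multiplies $w$ by at least $1+1/K$ until $w$ reaches $1$. Since $(1+1/K)^{xK}\ge e^{x-x/(2K)}$ and the left side increases with $x\ge0$, we have
\[
(1+1/K)^{N-K}\ge e^{-2}\min\{e^{\rho T},K\}.
\]
As $m\le K$, this proves~\eqref{eq:amp}.

Choosing first $c_1$ and then $\eps_0$ small makes $w(T)\ge20\eps$, so codewords give collapsing runs. By Lemma~\ref{lem:first}, the collapse problem needs more than $c_0mD\ge c\sqrt{Km}$ queries. This is the stated bound.
\end{proof}

\subsubsection*{The second construction}

\begin{proof}[Proof of Theorem~\ref{thm:par-lb}]
We may assume $K\ge3\cdot10^4$. Otherwise decrease $\rho$ to $\beta/(3\cdot10^4)$, which shrinks the class and changes the claimed bound by a constant factor.

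Let $C_2\ge2$ be the absolute constant obtained below. If $N/K<C_2$, use the first construction with $\rho'=0$, $T=9$, $\kappa=N/10$, $m=m_0$ and $D=\lfloor\sqrt{N/(10^7m_0)}\rfloor$. Lemmas~\ref{lem:dyn} and~\ref{lem:first} give a constant gap and a lower bound of $D\ge cN/\sqrt K$ rounds.

Now suppose $N/K\ge C_2$. Choose units in which $\rho=1$, $\beta=K$ and $T=N/K$. Put
\[
J=\lfloor T/C_2\rfloor,\qquad\kappa=K/3,\qquad D=\lfloor\sqrt\kappa/100\rfloor\ge1,\qquad\omega=1/(10^4D)\ge D/\kappa .
\]

\emph{The loss.}
The parameters are a scalar $w$, whose direction is $e$, and blocks $y_i,z_i\in\R^{n'}$ for $1\le i\le J$. All start at zero. Block $y_i$ holds hidden orthonormal vectors $v_{i1},\dots,v_{iD}$, and block $z_i$ holds a hidden unit vector $v_{i,D+1}$. Define
\[
a_{il}=\sqrt D\,\ip{v_{il}}{y_i}\quad(l\le D),\qquad
\sigma_i=a_{i,D+1}=\ip{v_{i,D+1}}{z_i},\qquad\sigma_0=1 .
\]
Let $\zeta_i=(z_{i-1},y_i,z_i)$, with $z_0$ omitted. Stage $i$ is the function
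\[
f^i=\max\bigl\{(\|\zeta_i\|-10)_+,\;P_{i1},\dots,P_{i,D+1}\bigr\},
\qquad
P_{il}=\frac{\sigma_{i-1}-1/2}4-\frac l{16(D+1)}-a_{il}.
\]
The final stage is $f^{J+1}=\max\{0,\frac14(\|z_J\|-\frac12)-w\}$, which involves no hidden data. The collapsing instance is
\[
L=\sum_{i=1}^{J+1}f^i_\kappa-\sum_{i=1}^J\Phi(\|z_i\|)-J\,\Phi(w/\sqrt J).
\]
The safe instance is obtained by deleting the piece $P_{J,D+1}$. Stages of equal parity use disjoint variables, so the first sum has a $2\kappa$-Lipschitz gradient. The remaining terms together have a $1$-Lipschitz gradient. Hence both instances lie in $\cF(K,1)$.

\emph{The run.}
Let $\lambda_{il}$ be the weight of $P_{il}$, and put $\Lambda_i=\sum_l\lambda_{il}$. Let $\Lambda_{J+1}$ be the weight of the nonzero piece of $f^{J+1}$. As long as the proximal points of stages $1,\dots,J$ have norm below $10$, each block stays in the span of its hidden vectors, and
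\begin{align*}
\dot a_{il}&=D\lambda_{il}\quad(l\le D),\\
\dot\sigma_i&=\varphi(\sigma_i(\underline t))+\lambda_{i,D+1}-\Lambda_{i+1}/4,\\
\dot w&=\Lambda_{J+1}+\sqrt J\,\varphi\bigl(w(\underline t)/\sqrt J\bigr).
\end{align*}
The values of $P_{il}$ at the current point and at the proximal point of its stage differ by at most $4D/\kappa<10^{-3}$.

Consider the region where $0\le\sigma_i\le2$, $0\le a_{il}\le1/2$ for $l\le D$, and $0\le w\le2\sqrt J$. An active piece is nonnegative at the proximal point. So in this region $P_{il}$ can be active only if $a_{il}\le0.38$ and $\sigma_{i-1}\ge0.49$. Likewise, $\Lambda_{J+1}>0$ requires $w(\underline t)\le0.38$ and $\sigma_J\ge0.49$. The pieces therefore push no coordinate out of the region, and neither does $\varphi$. Since $\|\zeta_i\|\le3$ there, the run stays in the region and the equations above hold at all times. The radius is at most $R=3\sqrt J$.

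In the safe instance $\sigma_J\equiv0$, and so $w\equiv0$.

In the collapsing instance, the term $-\Lambda_{i+1}/4$ acts only when $\sigma_i\ge0.49$. For $0.49\le\sigma_i\le3/2$ it is outweighed by $\varphi(\sigma_i(\underline t))\ge0.48$. Thus $\sigma_i$ is nondecreasing below $3/2$, and $\dot\sigma_i\ge1/40$ on $[1/32,3/2]$. Suppose that $\sigma_{i-1}\ge1$ from some time on. While $\sigma_i<1/32$, the piece $P_{i,D+1}$ is at least $\frac18-\frac1{16}-\frac1{32}-10^{-3}>0$ at the proximal point. Then $\Lambda_i=1$, and
\[
\frac d{dt}\Bigl(\sigma_i+\frac1D\sum_{l\le D}a_{il}\Bigr)\ge1 .
\]
The quantity in parentheses lies in $[0,1)$ during this period. So $\sigma_i$ reaches $1/32$ within one time unit, and is permanently at least $1$ after $40$ more.

By induction, $\sigma_J\ge1$ from time $41J$ on. Then $\Lambda_{J+1}=1$ while $w<1/32$. After that, $w$ grows exponentially until it reaches $\sqrt J$. The total time is $41J+O(\log(2J))\le C_2J$, which defines $C_2$. Since $w$ is nondecreasing, $w(T)\ge\sqrt J=R/3$.

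\emph{The queries.}
Order the $J(D+1)$ hidden vectors $v_{il}$ lexicographically. The simulated oracle discloses one of them per round and omits the pieces $P_{il}$ whose vectors are still undisclosed. Assume~\eqref{eq:fresh} with $\chi=\omega/\sqrt D$.

Fix a query and a stage $i$ with an omitted piece. Let $p$ be the proximal point of the truncated stage, in the variables $\zeta_i$. As in Lemma~\ref{lem:hide}, $p$ is obtained from $\zeta_i$ by subtracting $1/\kappa$ times the weighted gradients of the disclosed pieces, and then multiplying by a scalar in $(0,1]$. Also $\|\zeta_i\|\le\|p\|+1$. Hence $|a_{il}(p)|\le\omega(\|p\|+2)$ whenever $v_{il}$ is fresh. If $v_{i-1,D+1}$ is fresh, then stage $i$ has no disclosed pieces, and the same bound holds for $\sigma_{i-1}(p)$. There are three cases.
\begin{itemize}
\item If $\|p\|>20$, every omitted piece is at most $\|p\|/4+\omega(\|p\|+2)<\|p\|-10$ at $p$.
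\item If $\|p\|\le20$ and this round disclosed a piece of stage $i$, that piece exceeds every omitted piece at $p$ by at least $\frac1{16(D+1)}-44\omega>0$.
\item Otherwise $\|p\|\le20$ and this round disclosed a vector of an earlier stage. Then $v_{i-1,D+1}$ is fresh, and every omitted piece is at most $-\frac18+28\omega<0$ at $p$.
\end{itemize}
By Lemma~\ref{lem:screen}, all simulated answers are correct.

With fewer than $J(D+1)$ rounds, the piece $P_{J,D+1}$ is never disclosed, so the simulated executions on the two instances are identical. The real probabilities of answering ``collapsing'' then differ by at most $0.02$. A correct algorithm therefore needs at least $J(D+1)\ge cN/\sqrt K$ rounds. The number of hidden vectors and $\chi^{-2}$ are polynomial in $N$, so the dimension is $\mathrm{poly}(N)\log Q$.
\end{proof}

\end{document}
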